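\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\fund}{\mathrm{fund}}
\newcommand{\congest}{\textsc{congest}}
\newcommand{\local}{\textsc{local}}
\newcommand{\polylog}{\operatorname{polylog}}
\title{Covering Integer Programs Reduce Locally to Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic distributed reduction from covering integer programs
with multiplicity constraints to weighted set cover. Let $f\ge2$ bound the number
of variables in a constraint and let $\Delta\ge2$ bound the number of constraints
that contain a variable; the nodes know both bounds. The reduction takes
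$O(\log\Delta\cdot\log^2(f\log\Delta))$ rounds, regardless of the size of the
program and of its costs and coefficients. It outputs a set cover instance with
sets of size at most $\Delta$, together with a fractional cover whose cost is
within a constant factor of the optimum of the program. A message has room for a
constant number of input numbers and identifiers, so the algorithm runs in the
\congest{} model when the input numbers have logarithmic length.

Randomized rounding then gives, in the same number of rounds, a feasible solution
with expected approximation ratio $O(\log\Delta)$. For polynomial-time algorithms
this ratio is the best possible up to a constant factor, unless
$\mathsf P=\mathsf{NP}$. The earlier distributed algorithms that we know of for
this problem have ratio at least $f$, or need unbounded messages and local
computation. The earlier reduction to set cover, due to Ben-Basat, Even,
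Kawarabayashi and Schwartzman, multiplies $\Delta$ by a factor exponential in $f$.

We also obtain a deterministic $\mathsf{NC}$ algorithm with ratio
$O(\log\Delta)$, for input numbers of any length.
\end{abstract}

\section{Introduction}

A \emph{covering integer program with multiplicity constraints} (CIP) has the form
\[
 \min\Bigl\{\ \sum_i c_ix_i \ :\ \sum_i a_{ji}x_i\ge b_j \text{ for all } j,\quad
 x_i\in\{0,1,\dots,d_i\}\text{ for all } i\ \Bigr\},
\]
with nonnegative data. It contains weighted set cover, hypergraph vertex cover,
multicover and minimum knapsack. The upper bounds $d_i$ are the main source of
difficulty. With them, the natural linear relaxation has an unbounded integrality
gap, even for one constraint on two zero-one variables. The standard remedy is to
add the exponentially many \emph{knapsack-cover inequalities} of Carr, Fleischer,
Leung and Phillips~\cite{CFLP00}.

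We study this problem in a network that has a node for each variable, a node for
each constraint, and a link for each nonzero coefficient. Constraint nodes have
degree at most $f$, variable nodes have degree at most $\Delta$, and there are $N$
nodes in total. Communication is synchronous. If the input numbers have $w$ bits,
then a message has $O(w+\log N)$ bits. For $w=O(\log N)$ this is the \congest{}
model. In the \local{} model, by contrast, messages are unbounded.

Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS19} approach covering
programs by reducing them to hypergraph vertex cover, which is set cover in another
notation. Their reduction creates a hyperedge for each way to violate a constraint.
It is efficient for small $f$, but it multiplies the degree by up to $2^f$ already
for zero-one programs. We show that a few disjoint hyperedges per constraint
suffice, at the price of a constant factor, and that the network can find them
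quickly.

\subsection{Related work}

Table~\ref{tbl} summarizes the results discussed below.

\paragraph{Sequential algorithms.}
Kolliopoulos and Young~\cite{KY05} round the knapsack-cover relaxation and obtain
an $O(\log\Delta)$-approximation. The ratio was sharpened to
$\ln\Delta+O(\ln\ln\Delta)$ by Chen, Harris and Srinivasan~\cite{CHS16}, and
Chekuri and Quanrud~\cite{CQ19} solve the relaxation approximately in nearly linear
time. A ratio of $o(\log\Delta)$ is $\mathsf{NP}$-hard to achieve, already for set
cover~\cite{Tre01}.

\paragraph{Distributed algorithms.}
Kuhn, Moscibroda and Wattenhofer~\cite{KMW06} solve the natural relaxation and
round it. This gives ratio $O(\log\Delta)$ when the variables have no upper bounds.
Koufogiannakis and Young~\cite{KY11} allow upper bounds and achieve ratio $f$ in
$O(\log^2N)$ rounds. The ratio in~\cite{BEKS19} is also at least $f$. Its running
time does not grow with $N$, but it is polynomial in $f$ and in $\log M$, where $M$
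is the largest ratio $b_j/a_{ji}$. With unbounded messages and unbounded local
computation, a $(1+\varepsilon)$-approximation takes $\polylog N$
rounds~\cite{GKM17,CL23}. Every $\polylog\Delta$-approximation needs
$\Omega(\log\Delta/\log\log\Delta)$ rounds, even for $f=2$ in the \local{}
model~\cite{KMW16}.

\paragraph{Parallel algorithms.}
Set cover has an $O(\log\Delta)$-approximation in $\mathsf{NC}$~\cite{BRS94}.
Rajagopalan and Vazirani~\cite{RV98} give randomized parallel algorithms for
multiset multicover and for covering programs without upper bounds. When upper
bounds are present, their ratio grows with the logarithm of the integer
coefficients. It is $O(\log N)$ for polynomially bounded coefficients. We are not
aware of an earlier $\mathsf{NC}$ or $\mathsf{RNC}$ algorithm with polylogarithmic
ratio for arbitrary coefficients and upper bounds.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{%
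\begin{tabular}{|lllll|}
\hline
upper bounds & ratio & time & model & algorithm\\
\hline
yes & $O(\log\Delta)$ & polynomial & sequential & \cite{KY05}\\
yes & $1+\varepsilon$ & $\polylog N$ & \local, unbounded computation & \cite{GKM17,CL23}\\
no & $O(\log\Delta)$ & $\polylog(f\Delta M)$ & distributed & \cite{KMW06}\\
yes & $f$ & $O(\log^2N)$ & distributed & \cite{KY11}\\
zero-one & $f+\varepsilon$ & $f^{O(1)}\log\Delta/\log\log\Delta$ & \congest & \cite{BEKS19}\\
\hline
zero-one & $O(\log\Delta)$, expected & $O(\log\Delta\cdot\log^2f)$ & \congest & \textbf{this work}\\
yes & $O(\log\Delta)$, expected & $O(\log\Delta\cdot\log^2(f\log\Delta))$ & \congest & \textbf{this work}\\
yes & $O(\log\Delta)$ & polylogarithmic & $\mathsf{NC}$ & \textbf{this work}\\
\hline
\end{tabular}}
\caption{Algorithms for covering integer programs, for constant $\varepsilon$.
The \congest{} rows assume input numbers of $O(\log N)$ bits.}
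\label{tbl}
\end{table}

\subsection{Our contributions}

Logarithms are to base two. The distributed results assume that the program is
feasible, that its data are $w$-bit integers, and that all nodes know bounds $f$
and $\Delta$ with $2\le f,\Delta\le N$. Let $\opt$ be the optimum of the program.
Let $F=f$ for zero-one programs, and $F=f\,(2\lceil\log(f\Delta)\rceil+2)$ in
general.

We split each variable into \emph{items}. An item is a bundle of units of one
variable, and the bundles of variable $i$ have $d_i$ units in total. A set of items
thus describes a solution that respects the upper bounds. For a zero-one program
the items are the variables.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm with $O(w+\log N)$-bit messages that runs for
$O(\log\Delta\cdot\log^2F)$ rounds and computes a set $K$ of items, a hypergraph
$H$ on the items, and a fractional vertex cover $z$ of $H$, such that:
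\begin{enumerate}
\item Every hyperedge is held by one constraint and consists of items of its
variables. The rank of $H$ is at most $F$, and its degree is at most $\Delta$.
\item If $C$ is any vertex cover of $H$, then $K\cup C$ is a feasible solution.
\item The cost of $K$ plus the cost of $z$ is $O(\opt)$, with an absolute constant.
\end{enumerate}
\end{theorem}

Thus any set cover algorithm whose ratio is measured against the fractional optimum
applies to covering programs, with a constant-factor loss. In particular we get the
following two results.

\begin{theorem}\label{thm:approx}
There is a randomized algorithm with $O(w+\log N)$-bit messages and polynomial-time
local computation that runs for $O(\log\Delta\cdot\log^2F)$ rounds and always
outputs a feasible solution. The expected cost is $O(\log\Delta)\cdot\opt$.
\end{theorem}

\begin{theorem}\label{thm:nc}
A feasible CIP with $\Delta\ge2$, given in binary, can be approximated within a
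factor $O(\log\Delta)$ in deterministic $\mathsf{NC}$.
\end{theorem}

For $f\le\polylog\Delta$, the round bound is within a factor $O((\log\log\Delta)^3)$
of the lower bound of~\cite{KMW16}. We do not prove that it is optimal. The constant
in Theorem~\ref{thm:main} is large, and we do not reach the leading term
$\ln\Delta$ of the best sequential algorithms.

\subsection{Tools and techniques}

\paragraph{Knapsack-cover inequalities.}
Suppose that the items bought so far leave a constraint with a residual demand
$D$. Every solution must then contain further items whose sizes, each capped at
$D$, sum to at least $D$. Our goal is a cheap fractional vector that satisfies all
these inequalities up to a constant factor.

\paragraph{The challenge.}
In the primal-dual method for these inequalities~\cite{CS08}, a constraint offers
money to its items in proportion to their capped sizes. Items much smaller than $D$
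receive almost nothing until $D$ has dropped. If the sizes decrease geometrically,
a constraint can go through $\Omega(f)$ inequalities, one after another. It cannot
foresee this sequence, because the items that get bought depend on the offers of
other constraints. It can speculate by offering money to small items early, but
then it may pay for many items that no good solution uses.

\paragraph{Our algorithm.}
Each constraint sorts its items by size and performs a depth-first search of a
fixed binary tree over this order. It offers its whole budget to every item in the
current interval, and withdraws as soon as its actual payments reach a
$1/\log f$ fraction of the budget. In that case it splits the interval. The search
ends after $O(\log f)$ attempts at some position in the order. At most $\log f$ of
the failed intervals extend beyond this position, so a constant fraction of the
payments went to items that are at least as large as the item there.

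The items passed by the search have either been bought or have declined a large
offer. A declined offer is a dual price. This leaves only $O(\log f)$
knapsack-cover inequalities to try: if a constraint goes through more, then the
dual prices already show that its budget is too small. Finally, we repeat the
process $O(\log\Delta)$ times while adjusting the budgets, and take the average.

The search and its dual certificate (Lemma~\ref{lem:certificate}) are the new
parts. The other ingredients are familiar. Geometric growth of the primal variables
and multiplicative updates of the budgets come from parallel solvers for positive
linear programs~\cite{LN93,KMW06}. Grouping sorted items into blocks of constant
fractional mass is in the style of~\cite{ST93}, and knapsack-cover inequalities
were used in~\cite{CGK10} to reduce to covering problems with zero-one matrices.
Binary splitting of variables appears in~\cite{BEKS19}.

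\section{Problem Formulation}

We first treat zero-one programs. There is a set $V$ of items with costs $c(v)>0$.
Each constraint $j$ has a \emph{row} $R_j\subseteq V$, \emph{sizes} $a_j(v)>0$ for
$v\in R_j$, and a \emph{demand} $b_j>0$. For a function $g$ on $R_j$ and a set $U$
of items, write $g(U)=\sum_{v\in U\cap R_j}g(v)$. The set $U$ \emph{satisfies} $j$
if $a_j(U)\ge b_j$.

\medskip
\begin{tabular}{ll}
\textbf{Input:} & Items with costs, and constraints with rows, sizes and demands.\\
\textbf{Output:} & A set $U\subseteq V$ that satisfies every constraint.\\
\textbf{Objective:} & Minimize $c(U)=\sum_{v\in U}c(v)$.
\end{tabular}
\medskip

Items of cost zero can be taken at the outset, so positivity of the costs is no
restriction. For a vector $x$ let $c(x)=\sum_vc(v)x(v)$. Let $\opt_j$ be the least
cost of a set that satisfies constraint $j$ alone. Each item of an optimal solution
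lies in at most $\Delta$ rows, so
\begin{equation}\label{eq:local}
 \sum_j\opt_j\le\Delta\cdot\opt.
\end{equation}

\section{Distributed Reduction for Zero-One Programs}\label{sec:alg}

\subsection{Input}
The input is a feasible zero-one program with $|R_j|\le f$ for all $j$, in which
each item lies in at most $\Delta$ rows.

\subsection{Output}
Each item $v$ learns whether it is in $K$, and otherwise learns $z(v)$. Each
constraint $j$ outputs a family of pairwise disjoint subsets of $R_j\setminus K$.
These subsets are the hyperedges of $H$.

\subsection{Communication Network}
Item $v$ is linked to constraint $j$ when $v\in R_j$. After one exchange, $j$ knows
the costs and sizes in its row, and $v$ knows its size in each row that contains it.

\subsection{Parameters and Variables}
\begin{itemize}
\item Let $h=\lceil\log f\rceil$ and $L=2\lceil\log(24\Delta)\rceil$.
\item Let $\delta_0=4^{-h}$ and $\delta_k=2^{k-1}\delta_0$ for $1\le k\le 2h$.
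Thus $\delta_k=\delta_0+\dots+\delta_{k-1}$ for $k\geq1$, and
$\delta_0+\dots+\delta_{2h}=1$.
\item Each constraint computes a number $r_j$ with $\opt_j\le r_j\le2\opt_j$. For
each item cost $\tau$, it takes the items of cost at most $\tau$ in order of
decreasing $a_j(v)/c(v)$ until its demand is met, and it keeps the cheapest
successful outcome. If $\tau$ is the largest cost in a solution of cost $\opt_j$,
then the items before the last cost at most $\opt_j$, and the last costs at most
$\tau\le\opt_j$.
\item The algorithm consists of $L$ \emph{trials}. In each, constraint $j$ has a
\emph{budget} $y_j>0$.
\item A trial maintains a set $A$ of \emph{bought} items and, for $v\in R_j$, a
payment $\pay_j(v)$ and a fraction $\xi_j(v)$. Let $\fund(v)=\sum_j\pay_j(v)$.
Every trial starts with $A=\emptyset$ and with these numbers equal to zero.
\end{itemize}

\subsection{Notation}
The \emph{residual demand} of $j$ after a set $U$ is $D_j(U)=b_j-a_j(U)$. For a
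\emph{scale} $s>0$, the \emph{capped size} of $v$ is
$\gamma_j(v,s)=\min\{1,a_j(v)/s\}$. It is nonincreasing in $s$. Write
$\gamma_j(U,s)$ for its sum over $U\cap R_j$. We often use
\begin{equation}\label{eq:cap}
 \min\{1,a_j(U)/s\}\le\gamma_j(U,s)\le a_j(U)/s .
\end{equation}
If $S$ satisfies $j$, then for every set $U$,
\begin{equation}\label{eq:exchange}
 a_j(S\setminus U)\ge D_j(U)+a_j(U\setminus S).
\end{equation}
We say that $j$ is \emph{covered} at a given moment if $D_j(A)\le0$, or if
\begin{equation}\label{eq:covered}
 \sum_{v\in R_j\setminus A}\xi_j(v)\,\gamma_j\bigl(v,D_j(A)\bigr)\ge2 .
\end{equation}

\subsection{Procedure \textsc{Auction}}
Each participating constraint $j$ enters with \emph{offers} $o_j(v)\in[0,y_j]$ for
$v\in R_j$ and a \emph{limit} $\ell_j\ge y_j/h$. All participants start out active.
For $k=0,1,\dots,2h$:
\begin{enumerate}
\item Each item $v\notin A$ computes $O(v)$, the sum of the offers to $v$ from active
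constraints.
 \begin{enumerate}
 \item If $O(v)<c(v)$, it does nothing.
 \item Otherwise, if $\fund(v)+\delta_kO(v)\ge c(v)$, it joins $A$ and takes no
 payment.
 \item Otherwise it \emph{accepts}. Every active $j$ with $o_j(v)>0$ adds
 $\delta_ko_j(v)$ to $\pay_j(v)$ and adds $\delta_k$ to $\xi_j(v)$.
 \end{enumerate}
\item Each active constraint $j$ whose payments in this auction total at least
$\ell_j$ becomes inactive.
\end{enumerate}
A participant \emph{survives} the auction if it is still active at the end.

\subsection{Procedure \textsc{Trial}}

\paragraph{Search phase.}
Constraint $j$ places its items in positions $1,\dots,|R_j|$ in order of
nonincreasing size, and adds empty positions to make $2^h$ in total. It keeps a stack
of intervals of positions, which initially holds $[1,2^h]$. The phase consists of
$10h$ auctions. Constraint $j$ takes part as long as its stack is nonempty and it has
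failed fewer than $5h$ times.
\begin{enumerate}
\item It offers $y_j$ to each item in the top interval and $0$ to all other items.
Its limit is $y_j/h$.
\item If it survives, it pops the interval. The items in this interval are now
\emph{cleared} by $j$.
\item Otherwise it has \emph{failed}. If the interval has more than one position, it
is replaced by its two halves, with the left half on top. A single position stays on
the stack.
\end{enumerate}
At the end of the phase, let $\sigma_j$ be the size of the first item that $j$ has
not cleared. If $j$ has cleared all its items, let $\sigma_j=0$.

\paragraph{Covering phase.}
This phase consists of $22h$ auctions. Before the first auction and after each one,
every constraint checks whether it is covered. If so, it \emph{wins} the trial and
takes part in no further auction. Each remaining constraint $j$ enters the next
auction as follows. Initially it is not frozen.
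\begin{enumerate}
\item If $j$ is not frozen, it sets $s_j=\max\{D_j(A),\sigma_j\}$. It then becomes
\emph{frozen} if $D_j(A)\le\sigma_j$, or if its payments in this phase so far total
at least $4y_j$. A frozen constraint keeps its scale $s_j$ for the rest of the trial.
\item It offers $y_j\gamma_j(v,s_j)$ to each $v\in R_j$. Its limit is $3y_j$.
\end{enumerate}
A constraint that never wins \emph{loses} the trial. The trial outputs the vector $x$
with $x(v)=1$ for $v\in A$ and $x(v)=\max_j\xi_j(v)$ for $v\notin A$.

\subsection{Algorithm \textsc{Reduce}}
\begin{enumerate}
\item Each constraint sets $y_j=r_j/\Delta$.
\item Run $L$ trials. After each trial, a loser doubles $y_j$, and a winner replaces
$y_j$ by $\max\{y_j/2,\,r_j/\Delta\}$.
\item Let $\bar x$ be the average of the $L$ outputs. Let
$K=\{v:32\bar x(v)\ge1\}$, and let $z(v)=32\bar x(v)$ for $v\notin K$.
\item Each constraint with $D_j(K)>0$ scans $R_j\setminus K$ in order of nonincreasing
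size and cuts it into consecutive groups. It closes a group as soon as the sum of $z$
over the group reaches $1$. The closed groups are its hyperedges.
\end{enumerate}

\section{Algorithm Analysis}

We analyze a single trial first, for arbitrary positive budgets. Its output is cheap
compared with the budgets, it nearly satisfies all knapsack-cover inequalities of the
winners, and the losers have total budget $O(\opt)$. We then combine the trials and
count the rounds.

\subsection{Invariants of an Auction}

\begin{claim}\label{cl:auction}
The following hold in every trial.
\begin{enumerate}
\item[(a)] At all times, $\xi_j(v)\,c(v)\le\fund(v)<c(v)$. In particular
$\xi_j(v)<1$.
\item[(b)] A participant $j$ pays at most $2\ell_j$ in one auction.
\item[(c)] If $v\notin A$ at the end of an auction, then the offers to $v$ from the
survivors of that auction sum to less than $c(v)$.
\item[(d)] The output satisfies $c(x)\le2\sum_v\fund(v)+\sum_jy_j$.
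\end{enumerate}
\end{claim}
\begin{proof}
An item accepts only if its fund stays below its cost, and when it accepts in step
$k$ its fund grows by at least $\delta_kc(v)$. This proves (a).

Within an auction the set of active constraints only shrinks, so $O(v)$ is
nonincreasing. Hence an item that accepts or joins $A$ in step $k$ has accepted in
all earlier steps of the auction.

In step $0$, constraint $j$ pays at most
$\delta_0fy_j\le2^{-h}y_j\le\ell_j$. If $j$ pays $\delta_ko_j(v)$ in a step
$k\geq1$, then it has already paid
$(\delta_0+\dots+\delta_{k-1})o_j(v)=\delta_ko_j(v)$ to $v$ in this auction. So a
step at most doubles its payments, and these are below $\ell_j$ while $j$ is active.
This proves (b).

If (c) failed for $v$, then $O(v)\ge c(v)$ in every step, and $v$ accepted in every
step. Since $\sum_k\delta_k=1$, its fund would reach $c(v)$, contrary to (a).

For (d), an item outside $A$ has $c(v)x(v)\le\fund(v)$ by (a). If $v$ joins $A$ in a
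step $k\ge1$, then $\delta_kO(v)\le\fund(v)$, and so $c(v)\le2\fund(v)$. If it joins
in step $0$, then $c(v)\le\fund(v)+\delta_0\sum_{j:v\in R_j}y_j$. Sum over $v$ and
use $\delta_0f\le1$.
\end{proof}

\subsection{The Cost of a Trial}

\begin{claim}\label{cl:search}
The items not cleared by $j$ have total size at most $f\sigma_j$. If $\sigma_j>0$,
then in the search phase $j$ pays at least $4y_j$ to items of size at least
$\sigma_j$.
\end{claim}
\begin{proof}
The stack always partitions a suffix of the positions, with the leftmost interval on
top. So the cleared items form a prefix of the order, which gives the first
statement.

Suppose that $\sigma_j>0$, and let $v^*$ be the first uncleared item. The stack never
became empty. Each success pops an interval and each failure adds at most one, so $j$
had no more successes than failures. As the phase has $10h$ auctions, $j$ failed $5h$
times.

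Every interval that was offered starts at or before the position of $v^*$. It
therefore lies entirely before $v^*$, or consists of the position of $v^*$ alone, or
is a longer interval containing $v^*$. There are only $h$ dyadic intervals of the
last kind, and each fails at most once. Hence at least $4h$ failures were on
intervals whose items all have size at least $\sigma_j$. In each of these $j$ paid at
least $y_j/h$.
\end{proof}

In the covering phase the scale $s_j$ never increases, and it is always at least the
current residual demand $D_j(A)$.

\begin{claim}\label{cl:run}
Suppose that $j$ uses the same scale $s$ in one or more consecutive auctions of the
covering phase, and is not covered after the last of them. Then it pays less than
$3y_j$ in these auctions together. In particular, a loser survives every auction of
the covering phase.
\end{claim}
\begin{proof}
Let $A$ and $\xi_j$ refer to the end of these auctions. During them, $j$ pays at most
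$y_j\xi_j(v)\gamma_j(v,s)$ to an item $v$, and nothing to items bought earlier. The
residual demand was at most $s$ at the start and is still positive, so the items
bought during these auctions have total size less than $s$. They receive less than
$y_j$ in total. Since $D_j(A)\le s$ and \eqref{eq:covered} fails, the items outside
$A$ receive less than $2y_j$.
\end{proof}

\begin{lemma}\label{lem:cost}
The output of a trial satisfies $c(x)\le80\sum_jy_j$.
\end{lemma}
\begin{proof}
By Claim~\ref{cl:auction}(b), $j$ pays at most $10h\cdot2y_j/h=20y_j$ in the search
phase, and at most $6y_j$ in any one auction of the covering phase. Consider the
auctions of the covering phase in which $j$ is not frozen. It pays less than $4y_j$
before the last of them, and so at most $10y_j$ in all. Now consider those in which
it is frozen. By Claim~\ref{cl:run} it pays less than $3y_j$ before the last of them,
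and so at most $9y_j$ in all. The total is at most $39y_j$. Apply
Claim~\ref{cl:auction}(d).
\end{proof}

\subsection{Winners and Losers}

\begin{lemma}\label{lem:winner}
Suppose that $j$ wins a trial with output $x$. For every set $U$ with $D_j(U)>0$,
\[
 \sum_{v\in R_j\setminus U}x(v)\,\gamma_j\bigl(v,D_j(U)\bigr)\ge\tfrac12 .
\]
\end{lemma}
\begin{proof}
Let $A$ and $\xi_j$ refer to the moment at which $j$ wins. Then $x\ge\xi_j$ on $R_j$,
and $x=1$ on $A$. Let $D=D_j(U)$. If $a_j(A\setminus U)\ge D/2$, then the items of
$A\setminus U$ suffice, by \eqref{eq:cap}. Otherwise
\[
 D':=D_j(A)=D-a_j(A\setminus U)+a_j(U\setminus A)>D/2+a_j(U\setminus A).
\]
In particular $D'>0$, so \eqref{eq:covered} holds. The items of $U\setminus A$
contribute at most $a_j(U\setminus A)/D'<1$ to that sum, so the items outside
$A\cup U$ contribute at least $1$. Finally $D<2D'$ gives
$\gamma_j(v,D)\ge\gamma_j(v,D')/2$.
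\end{proof}

We turn to the losers. A family of nonnegative numbers $p_j(v)$, for $v\in R_j$, is a
\emph{price system} if $\sum_jp_j(v)\le c(v)$ for every item $v$. A trial produces
three price systems. Let $A_0$ be the set of bought items at the end of the search
phase, and let $A_t$ be that set after auction $t$ of the covering phase.
\begin{itemize}
\item The final payments $\pay_j(v)$ form a price system, by
Claim~\ref{cl:auction}(a).
\item Let $p_j(v)=y_j/(10h)$ if $j$ cleared $v$ and $v\notin A_0$, and let
$p_j(v)=0$ otherwise. A constraint that clears $v$ survives an auction in which it
offers $y_j$ to $v$. Applying Claim~\ref{cl:auction}(c) to each of the $10h$ auctions
shows that $p$ is a price system.
\item For a loser $j$, let $o^t_j$ be its offers in auction $t$ of the covering
phase, and let
\[
 q_j(v)=\frac1{22h}\sum_{t\,:\,v\notin A_t}o_j^t(v).
\]
For a winner let $q_j=0$. By Claims~\ref{cl:run} and~\ref{cl:auction}(c), $q$ is a
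price system.
\end{itemize}

\begin{lemma}\label{lem:certificate}
If $j$ loses the trial, then every set $S$ that satisfies $j$ has
\[
 \pay_j(S)+p_j(S)+q_j(S)\ge y_j/4 .
\]
\end{lemma}
\begin{proof}
Assume that $\pay_j(S)<y_j$ and $p_j(S)<y_j$, since otherwise we are done. Call
auction $t$ of the covering phase \emph{good} if
$\gamma_j(S\setminus A_t,s)\ge1/2$, where $s$ is the scale that $j$ uses in it. A
good auction contributes at least $y_j/(44h)$ to $q_j(S)$. So it suffices to show
that at most $11h$ of the $22h$ auctions are not good.

\paragraph{Auctions in which $j$ is frozen.}
We show that all of these are good. Let $s$ be the frozen scale. At the moment of
freezing there are numbers $\pi(v)$ such that
\begin{equation}\label{eq:pi}
 \pi(R_j)\ge4y_j,\qquad 0\le\pi(v)\le\pay_j(v),\qquad
 \pi(v)\le y_j\,\xi_j(v)\,\gamma_j(v,s).
\end{equation}
Indeed, if $j$ froze because $D_j(A)\le\sigma_j$, then $s=\sigma_j>0$. Take for $\pi$
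the payments of the search phase to items of size at least $\sigma_j$. These items
have capped size $1$, and Claim~\ref{cl:search} gives the first inequality. Otherwise
take the payments made so far in the covering phase. They total at least $4y_j$ and
were made at scales no smaller than $s$. Payments and fractions never decrease, so
\eqref{eq:pi} remains true afterwards.

Consider the end of an auction $t$ in which $j$ is frozen. Since $j$ is not covered
and $D_j(A_t)\le s$, we have $\pi(R_j\setminus A_t)<2y_j$. Also
$\pi(S)\le\pay_j(S)<y_j$. Therefore $\pi(A_t\setminus S)>y_j$. By \eqref{eq:pi} and
\eqref{eq:cap}, this implies $a_j(A_t\setminus S)>s$. Now \eqref{eq:exchange} gives
$a_j(S\setminus A_t)>s$, and so $\gamma_j(S\setminus A_t,s)\ge1$.

\paragraph{Auctions in which $j$ is not frozen.}
Here the scale is $s=D_j(A_{t-1})>\sigma_j$. By \eqref{eq:exchange} and
\eqref{eq:cap}, $\gamma_j(S\setminus A_{t-1},s)\ge1$. If the auction is not good,
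then the items of $S$ bought during it have total capped size more than $1/2$. Hence
\begin{equation}\label{eq:half}
 a_j\bigl(S\cap(A_t\setminus A_{t-1})\bigr)>s/2 .
\end{equation}
We count these auctions in two classes.

If $s\le2f\sigma_j$, then the auction starts with a residual demand in
$(\sigma_j,\,2^{h+1}\sigma_j]$. By \eqref{eq:half} it more than halves the residual
demand. This can happen at most $h+1$ times.

If $s>2f\sigma_j$, then the left side of \eqref{eq:half} exceeds the total size of
the uncleared items, by Claim~\ref{cl:search}. So some item $v\in S$ bought in this
auction was cleared by $j$. It is not in $A_0$, so $p_j(v)=y_j/(10h)$. Different
auctions give different items. Since $p_j(S)<y_j$, this happens at most $10h-1$
times.

In total at most $11h$ auctions are not good.
\end{proof}

\begin{lemma}\label{lem:losers}
In every trial, each loser has $y_j\le12\opt_j$, and the budgets of all losers sum to
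at most $12\opt$.
\end{lemma}
\begin{proof}
The three price systems together charge at most $3c(v)$ for an item $v$. For the
first statement, apply Lemma~\ref{lem:certificate} to a set of cost $\opt_j$ that
satisfies $j$. For the second, apply it to an optimal solution of the whole program
and sum over the losers.
\end{proof}

\subsection{Feasibility and Approximation Ratio}

\begin{lemma}\label{lem:average}
The vector $\bar x$ has cost at most $3040\opt$. For every constraint $j$ and every
set $U$ with $D_j(U)>0$,
\[
 \sum_{v\in R_j\setminus U}\bar x(v)\,\gamma_j\bigl(v,D_j(U)\bigr)\ge\tfrac18 .
\]
\end{lemma}
\begin{proof}
Write $y_j=2^er_j/\Delta$ and call the integer $e\ge0$ the level of $j$. A loss raises
the level by one, and a win lowers it by one unless it is zero. By
Lemma~\ref{lem:losers}, $y_j$ never exceeds $24r_j$, so the level never exceeds
$L/2$. Hence the number of losses of $j$ exceeds its number of wins by at most $L/2$.
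Thus $j$ wins at least $L/4$ trials, and Lemma~\ref{lem:winner} gives the inequality.

For the cost, match each win at a level $e\ge1$ with the latest earlier loss at level
$e-1$. Distinct wins are matched with distinct losses, and the budget in the win is
twice that in the loss. Wins at level zero have budget $r_j/\Delta$. By
Lemma~\ref{lem:losers} and \eqref{eq:local}, the sum of all budgets over all trials is
therefore at most
\[
 3\cdot12L\opt+L\sum_jr_j/\Delta\le38L\opt .
\]
Lemma~\ref{lem:cost} now gives $c(\bar x)\le80\cdot38\opt$.
\end{proof}

\begin{lemma}\label{lem:groups}
The output of Algorithm \textsc{Reduce} has the three properties in
Theorem~\ref{thm:main}, with $F=f$. Moreover, the sum of $z$ over each hyperedge lies
in $[1,2)$.
\end{lemma}
\begin{proof}
Since $z(v)<1$ for $v\notin K$, the sum of $z$ over a closed group lies in $[1,2)$.
So $z$ is a fractional vertex cover. The groups of one constraint are disjoint subsets
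of its row, which gives Property~1. Property~3 follows from
$c(K)+c(z)\le32c(\bar x)$.

For Property~2, fix $j$ with $D=D_j(K)>0$. Lemma~\ref{lem:average} gives
\[
 \sum_{v\in R_j\setminus K}z(v)\gamma_j(v,D)\ge4 .
\]
Let $G_1,\dots,G_g$ be the closed groups in order, and let $G_{g+1}$ consist of the
remaining items, if any. Let $m_k$ be the least value of $\gamma_j(v,D)$ in $G_k$.
The items of $G_1$ contribute at most $2$ to the sum. For $1\le k\le g$, the items of
$G_{k+1}$ have capped size at most $m_k$ and contribute at most $2m_k$. Hence
$m_1+\dots+m_g\ge1$. A vertex cover $C$ contains an item of each closed group, so
$\gamma_j(C\setminus K,D)\ge1$. By \eqref{eq:cap}, $a_j(C\setminus K)\ge D$.
\end{proof}

\subsection{Communication Rounds Analysis}

A trial has $32h$ auctions, an auction has $2h+1$ steps, and a step takes a constant
number of rounds. Algorithm \textsc{Reduce} therefore takes
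$O(Lh^2)=O(\log\Delta\cdot\log^2f)$ rounds. Appendix~\ref{app:congest} bounds the
message length. Together with Lemma~\ref{lem:groups}, this proves
Theorem~\ref{thm:main} for zero-one programs.

\section{Approximation of General Covering Programs}

\subsection{Reduction to Zero-One Programs}

A variable without an upper bound can be given the bound
$\max\{b_j:a_{ji}>0\}$, because its nonzero coefficients are at least $1$. So assume
that every $d_i$ is finite and positive. Let $k=\lfloor\log d_i\rfloor$, and split
variable $i$ into bundles of
\[
 1,\ 2,\ \dots,\ 2^{k-1}\quad\text{and}\quad d_i-2^k+1
\]
units. The subset sums of these numbers are exactly $0,1,\dots,d_i$. A bundle of $u$
units becomes an item with cost $uc_i$ and sizes $ua_{ji}$. This gives an equivalent
zero-one program in which each item lies in at most $\Delta$ rows. For every $\tau$,
the items of one variable that cost at most $\tau$ each have total cost at most
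$3\tau$.

The rows of this program grow with $\log d_i$. The next lemma removes that
dependence.

\begin{lemma}\label{lem:trim}
In $O(1)$ rounds one can compute a set $K_0$ of items with $c(K_0)\le3\opt$ and a
feasible zero-one program $P'$ with the following properties.
\begin{enumerate}
\item Each row of $P'$ is a subset of the original row, and contains at most
$2\lceil\log(f\Delta)\rceil+2$ items of each variable.
\item The optimum of $P'$ is at most $4\opt$.
\item The union of $K_0$ with any solution of $P'$ is a feasible solution of the
original program.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau_j$ be the least item cost such that the items of $R_j$ costing at most
$\tau_j$ satisfy $j$. These items cost at most $3f\tau_j$ in total. Also
$\tau_j\le\opt_j$, so $\sum_j\tau_j\le\Delta\opt$ by \eqref{eq:local}.

Call an item of $R_j$ \emph{cheap} for $j$ if it costs at most $\tau_j/(f\Delta)$, and
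\emph{expensive} for $j$ if it costs more than $f\Delta\tau_j$. Let $K_0$ consist of
the items that are cheap for some constraint. Then
$c(K_0)\le\sum_j3f\tau_j/(f\Delta)\le3\opt$.

In $P'$, constraint $j$ keeps only the items that are neither cheap nor expensive for
it, and its demand is reduced by the total size of its cheap items. The new demand is
positive, by the minimality of $\tau_j$. The costs in the new row differ by a factor
less than $(f\Delta)^2$, which gives Property~1. Property~3 is immediate.

For Property~2, start from an optimal solution $S$ of the original program. If $S$
contains no item that is expensive for $j$, then $S$ satisfies $j$ in $P'$. Otherwise
let $v\in S$ be expensive for $j$, and add all items of $R_j$ that cost at most
$\tau_j$. They satisfy $j$ in $P'$, and they cost at most
$3f\tau_j<3c(v)/\Delta$. Each $v\in S$ is charged by at most $\Delta$ constraints, so
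the added cost is at most $3\opt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm \textsc{Reduce} on $P'$ with $F$ in place of $f$, and add $K_0$ to the
set $K$ that it returns. Each variable node simulates its own items. The three
properties follow from Lemmas~\ref{lem:groups} and~\ref{lem:trim}. The number of
rounds is $O(\log\Delta\cdot\log^2F)$, and Appendix~\ref{app:congest} bounds the
message length.
\end{proof}

\subsection{Rounding}

For a hyperedge $e$ of $H$, let $\mu(e)$ be the least cost of an item in $e$. Since
$z$ is a fractional cover, $\mu(e)\le\sum_{v\in e}c(v)z(v)$. The degree of $H$ is at
most $\Delta$, so
\begin{equation}\label{eq:repair}
 \sum_e\mu(e)\le\Delta\cdot c(z).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Compute $K$, $H$ and $z$ by Theorem~\ref{thm:main}. Select each vertex $v$ of $H$
independently with probability $\min\{1,z(v)\ln\Delta\}$. Then each hyperedge with no
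selected vertex selects its cheapest item. This takes $O(1)$ more rounds and yields a
vertex cover $C$, so $K\cup C$ is feasible. A hyperedge is missed in the first step
with probability at most $1/\Delta$. By \eqref{eq:repair}, the expected cost of $C$ is
at most $(1+\ln\Delta)\,c(z)$. The local operations are sorting and arithmetic on
rationals, and they take polynomial time.
\end{proof}

Theorem~\ref{thm:nc} is proved in Appendix~\ref{app:nc}.

\appendix

\section{Adaptation to the CONGEST Model}\label{app:congest}

We check that messages of $O(w+\log N)$ bits suffice. By Lemma~\ref{lem:trim}, a link
serves $O(\log(f\Delta))=O(\log N)$ items. So one message can carry a constant number
of bits for each of them.
\begin{enumerate}
\item At the start, the two ends of a link exchange $c_i$, $d_i$, $a_{ji}$ and $b_j$,
and the constraint then sends $\tau_j$ and $r_j$. These are integers of
$O(w+\log N)$ bits. They determine the items on the link, with their costs and sizes.
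\item Before a trial, the constraint sends the level of its budget. This determines
$y_j$.
\item Before an auction of the search phase, it sends one bit per item, saying whether
the item is in the top interval. Before an auction of the covering phase, it sends the
integer $s_j$, which has $O(w)$ bits. In both cases the variable node can compute all
offers on the link.
\item In each step of an auction, the constraint says whether it is active. The
variable node says, for each item, whether it accepted and whether it has joined $A$.
From these bits both ends maintain $\pay_j(v)$ and $\xi_j(v)$.
\item At the end, the variable node sends $\bar x(v)$ for each item on the link. This
number is a multiple of $4^{-h}/L$ in $[0,1]$, so it has $O(\log N)$ bits. Sending all
of them takes $O(\log(f\Delta))$ rounds, which is within the stated bound.
\item The rounding uses one bit per item in each direction.
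\end{enumerate}

\section{Parallel Implementation}\label{app:nc}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
The algorithm of Theorem~\ref{thm:main} is deterministic and has polylogarithmically
many rounds, and there are polynomially many items. The work of a node in one round
consists of sorting, prefix sums, and comparisons between sums of polynomially many
rationals of polynomial length. The final grouping can be done by pointer jumping. All
these operations are in $\mathsf{NC}$. The lengths of the numbers do not grow from
round to round, because every payment has the form $\delta_ky_j$ or
$\delta_ky_ja_j(v)/s_j$ with $s_j$ an integer of $O(w)$ bits. So $K$, $H$ and $z$ can
be computed in $\mathsf{NC}$.

It remains to round $z$ deterministically. We use pairwise independence, as
in~\cite{Lub86,BRS94}. Every positive value of $z$ is at least $4^{-h}/L$. Choose a
prime $Q$ of polynomial size that exceeds both $8L\cdot4^h$ and the number of items.
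Number the items by distinct residues $v$ modulo $Q$. For a uniformly random pair
$(\alpha,\beta)$ of residues, select $v$ if
\[
 (\alpha v+\beta)\bmod Q<\lceil z(v)Q/8\rceil .
\]
The selections are pairwise independent, and $v$ is selected with probability between
$z(v)/8$ and $z(v)/4$. By Lemma~\ref{lem:groups}, the selection probabilities in a
hyperedge sum to some $\theta\in[1/8,1/2]$. The hyperedge is therefore hit with
probability at least $\theta-\theta^2/2\ge1/10$.

Let $E'$ be the set of hyperedges that are not yet covered, weighted by $\mu$. With
probability at least $1/20$, the selection hits at least a $1/20$ fraction of the
weight of $E'$. By Markov's inequality, its cost exceeds $10c(z)$ with probability at
most $1/40$. So some pair $(\alpha,\beta)$ hits a $1/20$ fraction of the weight at
cost at most $10c(z)$. We test all $Q^2$ pairs in parallel and add the selection of
such a pair to the cover.

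By \eqref{eq:repair}, after $O(\log\Delta)$ repetitions the uncovered hyperedges have
total weight at most $c(z)$. Each of them then takes its cheapest item. The resulting
vertex cover $C$ costs $O(\log\Delta)\,c(z)$. By Theorem~\ref{thm:main}, $K\cup C$ is
feasible and costs $O(\log\Delta)\cdot\opt$.
\end{proof}

\end{document}
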